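# Predictive 3PC: Three Point Compressors Beyond the $\mathcal O(1/T)$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richtárik et al. (2022) proved that distributed gradient descent with any three point compressor (3PC) finds an $\varepsilon$-stationary point of a smooth nonconvex function in $\mathcal O(\varepsilon^{-2})$ communication rounds. We propose a method, P3PC, that works under the same assumptions and, up to an absolute constant, divides their bound by a factor $K_\varepsilon\ge1$. This factor is determined by the modulus of continuity of the Hessians, and it tends to infinity whenever the Hessians are uniformly continuous. For Lipschitz Hessians the method needs $\mathcal O(\varepsilon^{-7/4})$ rounds, with no $\log(1/\varepsilon)$ factor, so the rate improves from $\mathcal O(1/T)$ to $\mathcal O(1/T^{8/7})$. If the Polyak–Łojasiewicz condition also holds, the condition number in the linear rate is replaced by its square root. When the local and global constants are comparable, we prove a matching nonconvex lower bound for zero-respecting methods, for every concave modulus and all compressor constants.

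## 1 Introduction

Compression makes each round of distributed training cheaper, and the price is a larger number of rounds. This paper asks how small that number can be for nonconvex objectives.

### 1.1 The distributed problem

A server and $n$ workers solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],$$

where only worker $i$ can evaluate $\nabla f_i$. In one round, the server may broadcast and each worker may upload one compressed message. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

### 1.2 Gradient descent with three point compressors

A *three point compressor* with constants $0<A\le1$ and $B\ge0$ is a possibly random map satisfying

$$\mathbb E\|\mathcal C_{h,y}(x)-x\|^2\le(1-A)\|h-y\|^2+B\|x-y\|^2\qquad\forall h,y,x\in\mathbb R^d.\tag{1}$$

The vector $h$ is known to the server, and one call costs one round. Richtárik et al. (2022) introduced this class to cover both EF21 (Richtárik et al., 2021) and lazy aggregation (Chen et al., 2018).

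Suppose that $f$ is $L_-$-smooth and that $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_+^2\|x-y\|^2$, with $L_-\le L_+$. Their main theorem shows that

$$T_{\rm 3PC}:=\frac{(L_-+L_+\sqrt{B/A})\,\Delta^0+G^0/A}{\varepsilon^2}\tag{2}$$

rounds suffice, up to an absolute constant. Here $\Delta^0:=f(x^0)-\inf f$, and $G^0$ is the mean squared error of the initial gradient estimates. From now on we write $L:=L_-$.

**Table 1.** Rounds needed with exact initial gradients, up to absolute constants. Here $\alpha$ is the parameter of a contractive compressor, and $L_{\rm AM}$ and $L_{\max}$ are the mean and maximum of the local smoothness constants. The constant $H$ is the Lipschitz constant of $\nabla^2f$. The factor $R$, defined in Section 4.1, does not depend on $\varepsilon$.

| Result | Compressor | Rounds |
|---|---|---|
| 3PC (Richtárik et al., 2022) | any 3PC | $(L+L_+\sqrt{B/A})\Delta^0\varepsilon^{-2}$ |
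| EF21 (Richtárik et al., 2024) | contractive | $(L+L_{\rm AM}/\alpha)\Delta^0\varepsilon^{-2}$ |
| NEOLITHIC (Huang et al., 2022) | contractive | $\alpha^{-1}L_{\max}\Delta^0\varepsilon^{-2}$, up to logarithms |
| P3PC (new) | any 3PC | $RL\Delta^0\varepsilon^{-2}/K_\varepsilon$ |
| P3PC, Lipschitz Hessians, small $\varepsilon$ (new) | any 3PC | $RL^{1/2}H^{1/4}\Delta^0\varepsilon^{-7/4}$ |
| Lower bound (new) | worst 3PC | $\min\{1/A,1+B\}\,L\Delta^0\varepsilon^{-2}/K_\varepsilon$ |

## 2 Motivation and Background

We draw on two lines of work.

### 2.1 Error feedback

Error feedback goes back to Seide et al. (2014), and Gorbunov et al. (2020) combined it with learned shifts. After 3PC, Richtárik et al. (2024) reduced the smoothness constant in the rate of EF21 to an arithmetic mean. Berg Thomsen et al. (2026) gave tight analyses of classical error feedback and EF21. Huang et al. (2022) applied the compressor several times per gradient and proved an $\Omega(\alpha^{-1}\varepsilon^{-2})$ lower bound. Accelerated methods with contractive compressors exist for convex problems (He et al., 2023; Gao et al., 2025).

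To our knowledge, all previous nonconvex guarantees with contractive or three point compression of the gradients scale as $\varepsilon^{-2}$ or worse.

### 2.2 Nonconvex acceleration

Without compression, a Lipschitz Hessian lowers the gradient complexity to $\tilde{\mathcal O}(\varepsilon^{-7/4})$ (Carmon et al., 2017). Li and Lin (2023) removed the logarithm, and Marumo and Takeda (2024) treated Hölder Hessians.

Our outer iteration follows the online-to-nonconvex conversion of Cutkosky et al. (2023). It queries an extrapolated midpoint, as do Patitucci et al. (2025). Our hard instance uses the gated chains of Carmon et al. (2020). Building such a chain from quadratic blocks is an idea from recent uncompressed lower bounds (D. Zhou, 2026; H. Zhou et al., 2026). We claim no novelty for the uncompressed exponents.

### 2.3 The difficulty in combining them

Informally, an accelerated method takes steps of length $K\varepsilon/L$ with $K\gg1$. The error of the original 3PC mechanism is proportional to the step length, so it is of order $K\varepsilon$ and exceeds the target accuracy. Repeating the compressor until the error falls below $\varepsilon$ costs a factor $\log K$, which is of order $\log(1/\varepsilon)$. A logarithmic loss of this kind appears in the convex rate of He et al. (2023). We avoid it by changing the communication mechanism.

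## 3 Summary of Contributions

- **A predictive mechanism.** The server extrapolates each local gradient linearly, and the worker feeds back its accumulated error. The compression error is then driven mainly by the *change* in velocity, which the descent analysis can absorb. A worker stays silent when the prediction is good.

- **Faster nonconvex rates.** Under the assumptions behind (2), P3PC needs $\mathcal O(T_{\rm 3PC}/K_\varepsilon)$ rounds (Corollary 5.7). For $\nu$-Hölder Hessians this is $\mathcal O(\varepsilon^{-(4+3\nu)/(2+2\nu)})$. The modulus need not be known (Corollary 5.9).

- **A faster PŁ rate.** With Lipschitz Hessians, the coefficient of $\log(1/\varepsilon)$ becomes $R\sqrt{L/\mu}$ (Theorem 5.10).

- **A matching lower bound.** For comparable local and global constants, the optimal round complexity of zero-respecting methods is $\Theta\big(\min\{1/A,1+B\}\,L\Delta^0/(K_\varepsilon\varepsilon^2)\big)$ (Theorem 5.11).

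## 4 Predictive Three Point Compression

Throughout, (1) holds conditionally on all earlier rounds. The compressors of different workers may be dependent.

### 4.1 Choosing the middle point

Define

$$\lambda:=\frac{B}{1-A+B},\qquad q:=\frac{(1-A)B}{1-A+B},$$

with $\lambda:=1$ and $q:=0$ if $A=1$ and $B=0$.

**Definition 4.1 (Refinement).** Given $h$ and $x$, set $h_0:=h$ and
$$h_{s+1}:=\mathcal C_{h_s,\,h_s+\lambda(x-h_s)}(x).$$
We write $\mathcal R^k(h,x):=h_k$. Computing it takes $k$ rounds.

Fix a parameter $\kappa\ge1$, for example $\kappa=L_+/L$. Let $R$ be the smallest positive integer with

$$\theta:=q^{R/2}\le\frac1{84\kappa}.\tag{3}$$

**Lemma 4.2.** *We have $\mathbb E\|\mathcal R^k(h,x)-x\|^2\le q^k\|h-x\|^2$. Moreover,*

$$\tfrac12\min\{1/A,1+B\}\le\frac1{1-q}\le\min\{1/A,1+B\},$$

$$R\le1+\min\Big\{84\kappa\sqrt{B/A},\ \frac{2\log(84\kappa)}{1-q}\Big\},\qquad R\theta^2\le\frac1A.$$

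Repeating a compressor is the device of Huang et al. (2022). Here the number of repetitions does not grow as $\varepsilon\to0$. For the EF21 compressor, $q=1-\alpha$.

### 4.2 The method

Let $\Pi_D$ be the Euclidean projection onto the ball of radius $D$ around the origin.

> **Algorithm 1: P3PC**
>
> **Input:** $x^0$; estimates $g_i^{\rm in}$ known to the server; speed limit $D$; window length $K$; number of windows $M$.
>
> **Initialization:** $N=MK$, $\ \tau=LD/(8\sqrt K)$, $\ v^0=0$, $\ e_i^{-1}=0$, $\ g_i^{-1}=g_i^{-2}=g_i^{\rm in}$.
>
> **For** $t=0,\dots,N-1$:
> 1. All nodes set $z^t=x^t+\frac12v^t$.
> 2. Worker $i$ forms the target $p_i^t=\nabla f_i(z^t)+e_i^{t-1}$. The worker and the server both form the prediction $h_i^t=2g_i^{t-1}-g_i^{t-2}$.
> 3. If $\|p_i^t-h_i^t\|\le\tau$, the worker is silent and $g_i^t=h_i^t$. Otherwise $g_i^t=\mathcal R^R(h_i^t,p_i^t)$.
> 4. Worker $i$ stores $e_i^t=p_i^t-g_i^t$.
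> 5. The server broadcasts $g^t=\frac1n\sum_ig_i^t$. All nodes set $v^{t+1}=\Pi_D(v^t-g^t/L)$ and $x^{t+1}=x^t+v^{t+1}$.
>
> **Output:** Split $\{0,\dots,N-1\}$ into $M$ consecutive windows of length $K$. Let $\bar g_j$ and $\bar z_j$ be the averages of $g^t$ and $z^t$ over window $j$, and let $Y=\frac1M\sum_j\|\bar g_j\|$. Return $\hat x=\bar z_j$, with $j$ uniform in $\{j:\|\bar g_j\|\le2Y\}$.

A run takes $RN$ rounds. It uses $N$ broadcasts and $N$ gradient evaluations per worker.

### 4.3 Two identities

Put $u_i^t:=\nabla f_i(z^t)$ for $t\ge0$ and $u_i^{-1}=u_i^{-2}:=g_i^{\rm in}$. Put $e_i^t:=0$ for $t<0$. Steps 2 and 4 give

$$u_i^t-g_i^t=e_i^t-e_i^{t-1}\qquad(t\ge-2).\tag{4}$$

Substituting (4) into the prediction gives

$$p_i^t-h_i^t=(u_i^t-2u_i^{t-1}+u_i^{t-2})+3e_i^{t-1}-3e_i^{t-2}+e_i^{t-3}\qquad(t\ge0).\tag{5}$$

By (4), the gradient errors telescope. By (5), the only new information to transmit is a second difference of gradients.

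## 5 Theory

### 5.1 Assumptions

**Assumption 5.1.** Each $f_i$ is differentiable, and $\inf f>-\infty$.

**Assumption 5.2.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption 5.3.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|\le\kappa L\|x-y\|$ for all $x,y$.

The hypotheses behind (2) imply Assumption 5.3 with $\kappa=L_+/L$. Smoothness of each $f_i$ implies it with $\kappa=L_{\rm AM}/L$.

For a map $F$, write
$$\square_{u,w}F(x):=F(x+u+w)-F(x+u)-F(x+w)+F(x).$$

**Definition 5.4 (Modulus).** A nondecreasing function $\omega:[0,\infty)\to[0,2L]$ is a *modulus* of the problem if, for all $x,u,w$,

$$\|\square_{u,w}\nabla f(x)\|\le\omega(\|u\|)\|w\|,\qquad\frac1n\sum_i\|\square_{u,w}\nabla f_i(x)\|\le\kappa\,\omega(\|u\|)\|w\|.\tag{6}$$

This adds no assumption, because the constant $2L$ is always a modulus. For $C^2$ functions, the first inequality says that $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|)$.

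### 5.2 Convergence for general nonconvex functions

Define

$$\delta:=\frac1n\sum_i\|g_i^{\rm in}-\nabla f_i(x^0)\|\le\sqrt{G^0},\qquad\tilde\Delta:=\Delta^0+\frac{128\theta^2\delta^2}{L},$$

$$\rho_t:=\frac1n\sum_i\|e_i^t\|,\qquad a^t:=v^{t+1}-v^t,\qquad W:=\sum_{t<N}\|a^t\|^2.$$

The key lemma bounds the compression errors in terms of $W$.

**Lemma 5.5.** *Let Assumptions 5.1–5.3 hold and let $\omega$ be a modulus. Put $\psi(s):=\min\{s^2,LDs\}$ and*

$$\Xi:=\frac{L^2}{32}W+64\theta^2\delta^2+\frac L{64}N\omega(D)D^2+\frac{L^2}4MD^2.$$

*There is a random variable $X$ with mean zero such that*

$$\sum_{t<N}\psi(\rho_t)\le\Xi+2X,\qquad\sum_{t<N}\mathbb E\rho_t^2\le\mathbb E\,\Xi,\qquad\mathbb EX^2\le L^2D^2\,\mathbb E\,\Xi.$$

Combining it with a descent inequality gives the main result.

**Theorem 5.6.** *Let Assumptions 5.1–5.3 hold and let $\omega$ be a modulus. For every three point compressor, every $D>0$ and all integers $K,M\ge1$, the output of P3PC satisfies*

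$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\frac{9\tilde\Delta}{ND}+\frac{27LD}{K}+13KD\,\omega(KD).\tag{7}$$

Given $\varepsilon$ and a number $S\ge1$, call an integer $K\ge1$ *admissible* if

$$K^2\le S\qquad\text{and}\qquad K^2\,\omega(K^2\varepsilon/L)\le2L.$$

The admissible integers form a nonempty interval $\{1,\dots,K_\varepsilon\}$. This defines the factor $K_\varepsilon$. We use the parameters

$$D=\frac{K\varepsilon}{60L},\qquad M=\Big\lceil\frac{5400\,S}{K^2}\Big\rceil.\tag{8}$$

**Corollary 5.7.** *In the setting of Theorem 5.6, let $S\ge\max\{1,L\tilde\Delta/\varepsilon^2\}$ and let $K$ be admissible. Then P3PC with (8) achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ in at most $5401\,RS/K$ rounds.*

*In particular, under the hypotheses behind (2), take $\varepsilon^2\le L\Delta^0$, $\kappa=L_+/L$, $S=L\tilde\Delta/\varepsilon^2$ and $K=K_\varepsilon$. Then the number of rounds is $\mathcal O(T_{\rm 3PC}/K_\varepsilon)$.*

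If $\omega(r)\to0$ as $r\to0$, then $K_\varepsilon\to\infty$ as $\varepsilon\to0$. Hölder continuity makes the gain explicit.

**Corollary 5.8.** *Let Assumptions 5.1–5.3 hold and let $\nu\in[0,1]$. Suppose that $\nabla^2f$ and $\nabla^2f_i$ are $\nu$-Hölder with constants $H>0$ and $H_i$, and take $\kappa\ge\frac1{nH}\sum_iH_i$. For $\varepsilon^2\le L\tilde\Delta$, P3PC achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ in*

$$T=\mathcal O\Big(R\Big[L^{1/2}H^{\frac1{2+2\nu}}\,\tilde\Delta\,\varepsilon^{-\frac{4+3\nu}{2+2\nu}}+\frac{(L\tilde\Delta)^{1/2}}{\varepsilon}\Big]\Big)$$

*rounds. For $\nu=1$, this is the rate $\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O(T^{-8/7})$.*

The method can also find $K$ by itself. A *checked run* is a run with parameters (8), followed by the computation of

$$g_i^{\rm out}:=\mathcal R^{RN}(g_i^{\rm in},\nabla f_i(\hat x)),\qquad g^{\rm out}:=\frac1n\sum_ig_i^{\rm out}.$$

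The check doubles the cost of the run.

**Corollary 5.9.** *Let Assumptions 5.1–5.3 hold and let $S\ge\max\{1,L\tilde\Delta/\varepsilon^2\}$. Perform checked runs from the same $x^0$ and $g_i^{\rm in}$, with $K$ descending through the powers of two in $[1,\sqrt S]$. Stop when $\|g^{\rm out}\|\le4\varepsilon$ or $K=1$. The last output satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le36\varepsilon^2$. For every modulus of the problem, the expected number of rounds is $\mathcal O(RS/K_\varepsilon)$.*

### 5.3 Convergence under the PŁ condition

Suppose now that, for some $0<\mu\le L$,

$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-\inf f)\qquad\forall x.\tag{9}$$

*Restarted P3PC* begins at $x^0$ with exact gradients and works in stages. Each stage is a checked run with $S=33L/\mu$, accuracy parameter $\frac14\|\frac1n\sum_ig_i^{\rm in}\|$, and the largest admissible $K$. Its outputs $\hat x$ and $g_i^{\rm out}$ are the inputs of the next stage.

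**Theorem 5.10.** *Let Assumptions 5.1–5.3 and (9) hold, and let $0<\varepsilon<\Delta^0$. After $J=\lceil\log_4\frac{L\Delta^0}{\mu\varepsilon}\rceil$ stages, restarted P3PC satisfies $\mathbb Ef(\hat x)-\inf f\le\varepsilon$. With any modulus, it uses $\mathcal O(RJL/\mu)$ rounds. With the modulus $\omega(r)=\min\{2L,Hr\}$, the expected number of rounds is*

$$\mathcal O\Big(R\Big[J\sqrt{\frac L\mu}+\frac L\mu\Big(\frac{H^2\Delta^0}{L^3}\Big)^{1/8}\Big]\Big).$$

The second term does not depend on $\varepsilon$. In the PŁ theorem of Richtárik et al. (2022), the logarithm is multiplied by at least $(L+L_+\sqrt{B/A})/\mu$. Even without compression, smoothness and (9) alone do not permit acceleration (Yue et al., 2023). Kassing and Weissmann (2024) proved local uncompressed acceleration for smoother PŁ functions.

### 5.4 A matching lower bound

We adapt the zero-respecting model of Huang et al. (2022). A method starts at $0$, and all nodes receive the vectors $\nabla f_i(0)$ for free. Each round has three steps:

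1. The server sends vectors to the workers, including a vector $h_i$ to worker $i$.
2. Worker $i$ makes any finite number of gradient queries and chooses $y_i$ and $x_i$.
3. The worker and the server learn $\mathcal C_{h_i,y_i}(x_i)$.

The method is *zero-respecting* if every vector chosen by a node, including the server's output, is supported on coordinates where that node has already observed a nonzero entry. P3PC is such a method. Silence corresponds to the call $\mathcal C_{h,h}(h)=h$.

**Theorem 5.11.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $0<A\le1$, $B\ge0$ and $S:=L\Delta^0/\varepsilon^2\ge C$. Let $\omega:[0,\infty)\to[0,2L]$ be concave and nondecreasing.*

*Then there exist a dimension $d$, compressors satisfying (1), and $L$-smooth functions $f_1,\dots,f_n$ with $f(0)-\inf f\le\Delta^0$, for which $\omega$ is a modulus with $\kappa=1$. On this problem, every zero-respecting method that uses*

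$$T\le c\,\min\{1/A,1+B\}\,\frac{L\Delta^0}{K_\varepsilon\varepsilon^2}$$

*rounds has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$.*

### 5.5 Commentary

For $\kappa=\mathcal O(1)$, Lemma 4.2 gives $R=\mathcal O(\min\{1/A,1+B\})$. Corollary 5.7 and Theorem 5.11 then match up to an absolute constant. The choice $\omega\equiv2L$ shows that the exponent 2 cannot be improved uniformly over all smooth problems. The nonconvex logistic regression problem used in the experiments of Richtárik et al. (2022) has Lipschitz Hessians, so it gets the exponent $7/4$.

Regularity of the *local* Hessians is needed only to avoid a logarithm. Suppose that $\omega$ satisfies just the first inequality in (6) and that $K$ is admissible for it. After replacing $\kappa$ by $K^2\kappa$, the function $\max\{\omega,2L/K^2\}$ is a modulus and $K$ remains admissible. The bound on $R$ grows by $4\log K/(1-q)$.

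We do not claim optimality for large $\kappa$ or outside the zero-respecting class. Our bounds count all rounds, whether or not a worker is silent. The numerical constants are not optimized, and we report no experiments.

## References

Berg Thomsen, D., Taylor, A., and Dieuleveut, A. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Chen, T., Giannakis, G., Sun, T., and Yin, W. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

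Gao, Y., Rodomanov, A., Rack, J., and Stich, S. Accelerated distributed optimization with compression and error feedback. Preprint, 2025.

Gorbunov, E., Kovalev, D., Makarenko, D., and Richtárik, P. Linearly converging error compensated SGD. *NeurIPS*, 2020.

He, Y., Huang, X., Chen, Y., Yin, W., and Yuan, K. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.

Huang, X., Chen, Y., Yin, W., and Yuan, K. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.

Kassing, S. and Weissmann, S. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. Preprint, 2024.

Li, H. and Lin, Z. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.

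Marumo, N. and Takeda, A. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. *Mathematical Programming*, 2024.

Patitucci, F., Jiang, R., and Mokhtari, A. Improving online-to-nonconvex conversion for smooth optimization via double optimism. Preprint, 2025.

Richtárik, P., Sokolov, I., and Fatkhullin, I. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

Richtárik, P., Sokolov, I., Fatkhullin, I., Gasanov, E., Li, Z., and Gorbunov, E. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. arXiv:2202.00998, 2022.

Richtárik, P., Gasanov, E., and Burlachenko, K. Error feedback reloaded: From quadratic to arithmetic mean of smoothness constants. arXiv:2402.10774, 2024.

Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

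Yue, P., Fang, C., and Lin, Z. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

Zhou, D. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. Preprint, 2026.

Zhou, H., Sugiyama, M., and Suzuki, T. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

# APPENDIX

For a random scalar or vector $U$, write $\operatorname{rms}(U):=(\mathbb E\|U\|^2)^{1/2}$. By Minkowski's inequality this is a norm, and the same holds conditionally.

## A Proofs of the Upper Bounds

### A.1 Three lemmas

**Proof of Lemma 4.2.** With $y=h+\lambda(x-h)$, the right side of (1) equals

$$\big((1-A)\lambda^2+B(1-\lambda)^2\big)\|x-h\|^2=q\|x-h\|^2.$$

Iterating proves the first claim. If $q=0$, then $R=1$ and $\min\{1/A,1+B\}=1$, so the remaining claims are immediate.

Otherwise $1/q=1/(1-A)+1/B$. Hence $q\le1-A$ and $q\le B/(1+B)$, while

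$$1-q=\frac{1-A}{1-A+B}+\frac{AB}{1-A+B}\le\frac1{1+B}+A.$$

These inequalities give the two bounds on $1/(1-q)$.

By Cauchy–Schwarz,

$$\frac1q=\Big(\frac1{1-A}+\frac1B\Big)\big((1-A)+A\big)\ge\big(1+\sqrt{A/B}\big)^2,$$

so $q^{-k/2}\ge k\sqrt{A/B}$ for every integer $k\ge1$. Also $q^{-k/2}\ge e^{k(1-q)/2}$. These give the two bounds on $R$. Finally, $Rq^R\le\sum_{k<R}q^k\le1/(1-q)\le1/A$. ∎

The next lemma concerns $f$ alone.

**Lemma A.1.** *The iterates of P3PC satisfy*

$$f(x^N)-f(x^0)\le\sum_{t<N}\langle\nabla f(z^t),v^{t+1}\rangle+\frac L4(W+D^2)+\frac54N\omega(D)D^2.\tag{10}$$

*Moreover, if $\bar G_j$ is the average of $\nabla f(z^t)$ over window $j$, then*

$$\|\nabla f(\bar z_j)-\bar G_j\|\le KD\,\omega(KD).\tag{11}$$

*Proof.* We use only that $v^0=0$, $\|v^t\|\le D$, $x^{t+1}=x^t+v^{t+1}$ and $z^t=x^t+v^t/2$. Fix such sequences.

Convolving $f$ with a smooth, compactly supported probability density preserves Assumption 5.2 and the first inequality in (6). As the support shrinks, values and gradients converge pointwise. We may therefore assume that $f$ is smooth. Then $\|\nabla^2f\|\le L$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|)$.

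Put $Q_t:=\nabla^2f(x^t)$. Taylor's formula gives

$$f(x^{t+1})-f(x^t)\le\langle\nabla f(x^t),v^{t+1}\rangle+\tfrac12\langle Q_tv^{t+1},v^{t+1}\rangle+\tfrac12\omega(D)D^2,$$

$$\|\nabla f(z^t)-\nabla f(x^t)-\tfrac12Q_tv^t\|\le\tfrac12\omega(D)D.$$

Together these yield

$$f(x^{t+1})-f(x^t)\le\langle\nabla f(z^t),v^{t+1}\rangle+\tfrac12\langle Q_ta^t,v^{t+1}\rangle+\omega(D)D^2.$$

Since $Q_t$ is symmetric,

$$\begin{aligned}2\langle Q_ta^t,v^{t+1}\rangle&=\langle Q_tv^{t+1},v^{t+1}\rangle-\langle Q_tv^t,v^t\rangle+\langle Q_ta^t,a^t\rangle\\&\le\langle Q_{t+1}v^{t+1},v^{t+1}\rangle-\langle Q_tv^t,v^t\rangle+L\|a^t\|^2+\omega(D)D^2.\end{aligned}$$

Summing over $t$, with $v^0=0$ and $\langle Q_Nv^N,v^N\rangle\le LD^2$, proves (10).

Within a window, $\|z^t-z^s\|\le(|t-s|+1)D\le KD$, so $\|z^t-\bar z_j\|\le KD$. Hence

$$\|\nabla f(z^t)-\nabla f(\bar z_j)-\nabla^2f(\bar z_j)(z^t-\bar z_j)\|\le KD\,\omega(KD).$$

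Averaging over the window cancels the linear term and proves (11). ∎

**Proof of Lemma 5.5.**

*Step 1: second differences.* Let $d_t:=\frac1n\sum_i\|u_i^t-2u_i^{t-1}+u_i^{t-2}\|$. We have $d_0=\delta$. Since $z^1-z^0=\frac32a^0$, we also have $d_1\le\frac32\kappa L\|a^0\|+\delta$.

For $t\ge2$,

$$z^t=z^{t-1}+v^{t-1}+\tfrac32a^{t-1},\qquad z^{t-2}=z^{t-1}-v^{t-1}-\tfrac12a^{t-2}.$$

Use Assumption 5.3 to replace these two points by $z^{t-1}\pm v^{t-1}$. Then apply (6) with $x=z^{t-1}-v^{t-1}$ and $u=w=v^{t-1}$. This gives

$$d_t\le\kappa L\big(\tfrac32\|a^{t-1}\|+\tfrac12\|a^{t-2}\|\big)+\kappa\,\omega(D)D.$$

Since $(r+s)^2\le2r^2+2s^2$ and $(\frac32r+\frac12s)^2\le3r^2+s^2$,

$$\sum_{t<N}d_t^2\le8\kappa^2L^2W+4\delta^2+2N\kappa^2\omega(D)^2D^2.$$

Now use $\theta\kappa\le1/84$, $\omega(D)\le2L$ and $16N\tau^2=L^2MD^2/4$ to obtain

$$8\sum_{t<N}(\theta d_t+\tau)^2\le16\theta^2\sum_{t<N}d_t^2+16N\tau^2\le\Xi.\tag{12}$$

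*Step 2: one iteration.* Let $\mathbb E_t$ denote expectation conditional on everything before the compressor calls of iteration $t$. A silent worker has $\|e_i^t\|\le\tau$. For any other worker, Lemma 4.2 gives $\mathbb E_t\|e_i^t\|^2\le\theta^2\|p_i^t-h_i^t\|^2$.

Put $m_t:=\max\{\rho_{t-1},\rho_{t-2},\rho_{t-3}\}$. By Minkowski's inequality, (5) and (3),

$$(\mathbb E_t\rho_t^2)^{1/2}\le7\theta m_t+\theta d_t+\tau\le s_t:=\max\{m_t/6,\ 2(\theta d_t+\tau)\}.$$

Each $d_t$ is bounded, so by induction each $\rho_t$ is square integrable.

Let $\varphi$ be either $\psi$ or $s\mapsto s^2$. In both cases $\varphi$ is nondecreasing, $\varphi(s/6)\le\varphi(s)/6$ and $\varphi(s)\le s^2$. Also $\mathbb E_t\varphi(\rho_t)\le\varphi(s_t)$, because $\mathbb E_t\rho_t^2\le s_t^2$ and $\mathbb E_t\rho_t\le s_t$. Therefore

$$\mathbb E_t\varphi(\rho_t)\le\frac16\sum_{k=1}^3\varphi(\rho_{t-k})+4(\theta d_t+\tau)^2.$$

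*Step 3: summation.* The sum $X_\varphi:=\sum_{t<N}(\varphi(\rho_t)-\mathbb E_t\varphi(\rho_t))$ has mean zero. By the last display and (12),

$$\sum_{t<N}\varphi(\rho_t)\le X_\varphi+\frac12\sum_{t<N}\varphi(\rho_t)+\frac\Xi2.$$

Taking $\varphi=\psi$ gives the first claim, with $X:=X_\psi$. Taking $\varphi(s)=s^2$ and then expectations gives the second. Martingale differences are orthogonal, so

$$\mathbb EX^2\le\sum_{t<N}\mathbb E\psi(\rho_t)^2\le L^2D^2\sum_{t<N}\mathbb E\rho_t^2,$$

which gives the third. ∎

### A.2 General nonconvex functions

**Proof of Theorem 5.6.**

*Step 1: the velocity update.* For $\|u\|\le D$, the optimality condition of the projection gives

$$\langle g^t,v^{t+1}-u\rangle\le\frac L2\big(\|v^t-u\|^2-\|v^{t+1}-u\|^2-\|a^t\|^2\big).$$

In window $j$, take $u=-D\bar g_j/\|\bar g_j\|$, or $u=0$ if $\bar g_j=0$. Sum within each window, use $\|v^t-u\|\le2D$, and then sum over the windows:

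$$\sum_{t<N}\langle g^t,v^{t+1}\rangle\le-NDY+2LMD^2-\frac L2W.\tag{13}$$

*Step 2: the compression errors.* Let $e^t:=\frac1n\sum_ie_i^t$, so that $\|e^t\|\le\rho_t$. By (4) and summation by parts,

$$\sum_{t<N}\langle\nabla f(z^t)-g^t,v^{t+1}\rangle=\langle e^{N-1},v^N\rangle-\sum_{t=0}^{N-2}\langle e^t,a^{t+1}\rangle.$$

For $0\le s\le2D$ and $\rho\ge0$, the quantity $\rho s-\frac L8s^2$ is at most $2\rho^2/L$ and at most $2D\rho$. It is therefore at most $\frac2L\psi(\rho)$. Since $\|a^t\|\le2D$ and $\|v^N\|\le D$, Lemma 5.5 gives

$$\sum_{t<N}\langle\nabla f(z^t)-g^t,v^{t+1}\rangle\le\frac L8(W+D^2)+\frac2L\Xi+\frac4LX.\tag{14}$$

*Step 3: combining the bounds.* Define

$$\Lambda:=\tilde\Delta+3LMD^2+\tfrac43N\omega(D)D^2,\qquad\beta:=\frac\Lambda{ND}.$$

Substitute (13) and (14) into (10), and use $f(x^N)-f(x^0)\ge-\Delta^0$. The terms on the right collect as follows:

- The coefficient of $LW$ is $-\frac12+\frac14+\frac18+\frac1{16}=-\frac1{16}$.
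- The coefficient of $LD^2$ is $2M+\frac38+\frac M2\le3M$.
- The coefficient of $N\omega(D)D^2$ is $\frac54+\frac1{32}\le\frac43$.

We obtain

$$NDY+\frac L{16}W\le\Lambda+\frac4LX.\tag{15}$$

Taking expectations gives $\mathbb EW\le16\Lambda/L$. Since $\Xi\le\frac{L^2}{32}W+\frac L2\Lambda$, it follows that $\mathbb E\,\Xi\le L\Lambda$. Lemma 5.5 then gives

$$\sum_{t<N}\mathbb E\rho_t^2\le L\Lambda,\qquad\mathbb EX^2\le L^3D^2\Lambda.$$

Return to (15), and use $Y\ge0$ and $LD^2\le\Lambda/3$:

$$\operatorname{rms}(Y)\le\frac{\Lambda+4\sqrt{LD^2\Lambda}}{ND}\le\frac72\beta.$$

*Step 4: the output.* Number the windows $1,\dots,M$, and let $\hat\jmath$ be the selected one. By (4),
$$\bar G_j-\bar g_j=\frac1K\big(e^{jK-1}-e^{(j-1)K-1}\big).$$
By Markov's inequality, at least $M/2$ windows are eligible for selection. Hence

$$\mathbb E\|\bar G_{\hat\jmath}-\bar g_{\hat\jmath}\|^2\le\frac2M\cdot\frac4{K^2}\sum_{t<N}\mathbb E\rho_t^2\le\frac{8L\Lambda}{MK^2}\le\frac83\beta^2,$$

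where the last step uses $\Lambda\ge3LMD^2$. Since $\|\bar g_{\hat\jmath}\|\le2Y$, inequality (11) gives

$$\operatorname{rms}(\nabla f(\hat x))\le7\beta+2\beta+KD\,\omega(KD).$$

Finally, $9\beta=9\tilde\Delta/(ND)+27LD/K+12D\,\omega(D)$ and $D\,\omega(D)\le KD\,\omega(KD)$. This proves (7). ∎

**Proof of Corollary 5.7.** With (8), the three terms in (7) are at most $\frac6{60}\varepsilon$, $\frac{27}{60}\varepsilon$ and $\frac{26}{60}\varepsilon$. Whenever $K^2\le S$, we also have

$$5400\sqrt S\le N\le5401\,S/K.\tag{16}$$

This proves the first claim. For the second, Lemma 4.2 gives

$$RS\varepsilon^2=RL\Delta^0+128R\theta^2\delta^2\le\big(L+84L_+\sqrt{B/A}\big)\Delta^0+128\,G^0/A.\qquad∎$$

**Proof of Corollary 5.8.** The function $\min\{2L,Hr^\nu\}$ is a modulus. Put
$$K_*:=L^{1/2}(H\varepsilon^\nu)^{-1/(2+2\nu)}.$$
Every positive integer $K\le\min\{\sqrt S,K_*\}$ is admissible, and so is $K=1$. Hence

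$$\frac1{K_\varepsilon}\le\frac2{\sqrt S}+\frac2{K_*}.\tag{17}$$

Apply Corollary 5.7 with $S=L\tilde\Delta/\varepsilon^2$. ∎

Both remaining upper bounds use the following property of checked runs. It does not require $K$ to be admissible.

**Lemma A.2.** *Consider a checked run with $\varepsilon\ge0$ and $K^2\le S$. Put $\delta':=\frac1n\sum_i\|g_i^{\rm out}-\nabla f_i(\hat x)\|$. Then*
$$L\|\hat x-x^0\|\le N^2\varepsilon,\qquad\operatorname{rms}(\delta')\le2^{-N}(\theta\delta+\varepsilon).$$

*Proof.* All points $z^t$ lie within distance $ND$ of $x^0$, and $LND=NK\varepsilon/60\le N^2\varepsilon$. Lemma 4.2, Minkowski's inequality and Assumption 5.3 then give

$$\operatorname{rms}(\delta')\le\theta^N(\delta+\kappa N^2\varepsilon)\le84^{1-N}\theta\delta+84^{-N}N^2\varepsilon.$$

The claim follows because $N\ge5400$. ∎

**Proof of Corollary 5.9.** For the analysis, let all the runs be performed. There are at most $\sqrt S$ of them. In each run, $\theta\delta\le\sqrt S\,\varepsilon\le N\varepsilon$, so Lemma A.2 and (16) give
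$$\operatorname{rms}(\delta')\le\varepsilon/N\le\varepsilon/\sqrt S.$$
Consequently, the largest $\delta'$ over all runs has root mean square at most $\varepsilon$.

Let $\hat x_1$ be the output of the run with $K=1$. The returned point satisfies

$$\|\nabla f(\hat x)\|\le4\varepsilon+\max\delta'+\|\nabla f(\hat x_1)\|.$$

Since $K=1$ is admissible, $\operatorname{rms}(\nabla f(\hat x))\le6\varepsilon$.

A run with $K\le K_\varepsilon$ has $\operatorname{rms}(g^{\rm out})\le2\varepsilon$, conditionally on the earlier runs. It therefore fails the test with probability at most $1/4$. Let $K'>K_\varepsilon/2$ be the largest admissible power of two. By (16), the expected number of rounds is at most

$$\frac{10802\,RS}{K'}\Big(2+\sum_{k\ge1}2^k4^{-k}\Big)=\mathcal O(RS/K_\varepsilon).\qquad∎$$

### A.3 PŁ functions

**Proof of Theorem 5.10.** Consider the start of stage $j=0,1,\dots$. Let $\Gamma_j$ be the norm of the true gradient of $f$, let $\delta_j$ be the mean error of the estimates, and let $\varepsilon_j$ be the accuracy parameter. Then $|\Gamma_j-4\varepsilon_j|\le\delta_j$. Put $\bar N:=5401\,S$, and condition on the earlier stages.

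*Case $\delta_j<4\varepsilon_j$.* Here $\Gamma_j\le8\varepsilon_j$. By (9), the value of $L\tilde\Delta$ for this stage is at most

$$32(L/\mu)\varepsilon_j^2+128\cdot16\,\theta^2\varepsilon_j^2\le S\varepsilon_j^2.$$

By Corollary 5.7, the conditional root mean square of $\Gamma_{j+1}$ is at most $\varepsilon_j$.

*Case $\delta_j\ge4\varepsilon_j$.* This includes $\varepsilon_j=0$, in which case the iterates do not move. Here $\Gamma_j\le2\delta_j$, and Lemma A.2 gives

$$\Gamma_{j+1}\le2\delta_j+\bar N^2\varepsilon_j\le\bar N^2\delta_j.$$

In both cases, $\varepsilon_j\le(\Gamma_j+\delta_j)/4$. Taking full expectations,

$$\operatorname{rms}(\Gamma_{j+1})\le\tfrac14\operatorname{rms}(\Gamma_j)+2\bar N^2\operatorname{rms}(\delta_j).$$

Lemma A.2, (16) and the inequality $2^{5400\sqrt S}\ge32\bar N^2$ give

$$\operatorname{rms}(\delta_{j+1})\le\frac{\operatorname{rms}(\Gamma_j)+\operatorname{rms}(\delta_j)}{32\bar N^2}.$$

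Thus $V_j:=\operatorname{rms}(\Gamma_j)+8\bar N^2\operatorname{rms}(\delta_j)$ satisfies $V_{j+1}\le V_j/2$. Also $V_0=\|\nabla f(x^0)\|\le\sqrt{2L\Delta^0}$. By (9),

$$\mathbb Ef(\hat x)-\inf f\le\frac{V_J^2}{2\mu}\le4^{-J}\frac{L\Delta^0}\mu\le\varepsilon.$$

Stage $j$ costs at most $10802\,RS/K_{\varepsilon_j}$ rounds, which is always $\mathcal O(RL/\mu)$. For the Lipschitz modulus, (17) bounds this cost by

$$\mathcal O\big(R\sqrt S+RS\,(H\varepsilon_j/L^2)^{1/4}\big).$$

Jensen's inequality gives $\mathbb E\varepsilon_j^{1/4}\le V_j^{1/4}\le2^{-j/4}(2L\Delta^0)^{1/8}$. Summing over $j<J$ completes the proof. ∎

## B Proof of the Lower Bound

### B.1 The compressor

In each round, all workers share one fresh coin. With probability $1-q$ the round *succeeds* and $\mathcal C_{h,y}(x)=x$. Otherwise $\mathcal C_{h,y}(x)=h$.

The expected squared error is $q\|x-h\|^2$. For $q>0$, Cauchy–Schwarz gives

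$$\|x-h\|^2\le\Big(\frac1{1-A}+\frac1B\Big)\big((1-A)\|h-y\|^2+B\|x-y\|^2\big).$$

The first factor equals $1/q$, so (1) holds. For $q=0$ it holds trivially.

### B.2 The unscaled functions

Fix an even integer $m\ge2$ and an integer $J\ge1$. Write $x=(x_1,\dots,x_J)$ with blocks $x_j\in\mathbb R^{3m}$. We use the following objects:

- $u_{\rm in}$ and $u_{\rm out}$ are the normalized indicator vectors of the first $m$ and the last $m$ coordinates of a block.
- $\mathcal L$ is the Laplacian of the path on $3m$ vertices, whose edge $l$ joins $l$ and $l+1$. We put $P:=I+11m^2\mathcal L$.
- $\Psi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac1{20},\infty)$.
- $\Phi:=1+\tanh$.

Define

$$F(x):=\frac12\sum_{j=1}^J\langle Px_j,x_j\rangle-U(x),\qquad U(x):=\sum_{j=1}^J\Psi(\langle u_{\rm out},x_{j-1}\rangle)\,\Phi(\langle u_{\rm in},x_j\rangle),$$

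where the factor $\Psi$ is replaced by $1$ for $j=1$. We also use a *quadratic variant*, in which $J=1$ and $\Phi(s)=s$. In both variants, $F(0)-\inf F\le2J$.

The terms of $U$ depend on mutually orthogonal subspaces. So an absolute constant $\ell$ bounds both the norm and the Lipschitz constant of $\nabla^2U$.

Following Huang et al. (2022), we distribute the edges by parity. Split the workers into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. One group owns the odd edges and the other owns the even edges. For a worker $i$ in a group of size $n'$, define $F_i$ like $F$, with $\mathcal L$ replaced by $n/n'$ times the Laplacian of that group's edges.

Then $\frac1n\sum_iF_i=F$. The Laplacian of a matching has norm 2, and $n/n'\le3$. Hence each $F_i$ is $\ell_1m^2$-smooth, where $\ell_1:=67+\ell$.

**Lemma B.1.** *If $\langle u_{\rm out},x_J\rangle=0$, then $\|\nabla F(x)\|>\frac1{20}$.*

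*Proof.* The smallest nonzero eigenvalue of $\mathcal L$ is $4\sin^2\frac\pi{6m}\ge m^{-2}$. So $P^{-1}$ is within $\frac1{12}$, in operator norm, of the projection onto the constant vectors. It follows that

$$\langle u_{\rm out},P^{-1}u_{\rm in}\rangle\ge\tfrac13-\tfrac1{12}=\tfrac14,\qquad\langle u_{\rm out},P^{-1}u_{\rm out}\rangle\ge\tfrac14.$$

Let $j$ be the first index with $\langle u_{\rm out},x_j\rangle<\frac1{20}$. The factor $\Psi$ in term $j$ of $U$ equals 1. Therefore

$$x_j=P^{-1}\big(\nabla_{x_j}F(x)+\beta_1u_{\rm in}+\beta_2u_{\rm out}\big),$$

where $\beta_1=\Phi'(\langle u_{\rm in},x_j\rangle)>0$. The coefficient $\beta_2\ge0$ comes from term $j+1$, and it is zero if $j=J$.

Suppose that $\|\nabla F(x)\|\le\frac1{20}$. Since $\|P^{-1}\|\le1$, taking the inner product with $u_{\rm out}$ gives

$$\tfrac1{20}>\tfrac14(\beta_1+\beta_2)-\tfrac1{20}.$$

Thus $\beta_1+\beta_2<0.4$, and so $\|x_j\|\le0.45$. In both variants $\Phi'(s)\ge1-s^2$. Hence $\beta_1\ge1-0.45^2>0.4$, a contradiction. ∎

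**Lemma B.2.** *If fewer than $Jm$ rounds succeed, the output of a zero-respecting method satisfies $\langle u_{\rm out},\hat x_J\rangle=0$.*

*Proof.* For $1\le j\le J$ and $m<l\le2m$, consider the subspace of vectors supported on blocks $1,\dots,j-1$ and on the first $l$ coordinates of block $j$. Since $\Psi(0)=\Psi'(0)=0$, the map $\nabla U$ sends this subspace into itself. So does $\nabla F_i$, provided worker $i$ does not own edge $l$.

List these subspaces in increasing order as $\mathcal V_1\subset\dots\subset\mathcal V_{Jm}$. Because $m$ is even, the parity of $l$ alternates along the whole list. Thus, for each worker $i$ and each $p<Jm$, the map $\nabla F_i$ preserves $\mathcal V_p$ or $\mathcal V_{p+1}$.

The initial gradients lie in $\mathcal V_1$. Suppose that all observations of the server so far lie in $\mathcal V_p$, with $p<Jm$. Then so do all the vectors it has sent. All vectors of worker $i$ therefore lie in whichever of $\mathcal V_p$ and $\mathcal V_{p+1}$ is preserved by $\nabla F_i$.

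A successful round leaves the server's observations in $\mathcal V_{p+1}$. A failed round only returns the server's own vectors. After at most $Jm-1$ successes, the output therefore lies in $\mathcal V_{Jm}$, on which $\langle u_{\rm out},x_J\rangle=0$. ∎

### B.3 Scaling

**Proof of Theorem 5.11.** Set

$$f_i(x):=\sigma\eta^2F_i(x/\eta),\qquad\sigma:=\frac L{\ell_1m^2},\qquad\eta:=\frac{40\varepsilon}\sigma.$$

Put $C_1:=3200\,\ell_1$ and $C:=4C_1$. Each $f_i$ is $L$-smooth, and

$$f(0)-\inf f\le2J\sigma\eta^2=C_1Jm^2\varepsilon^2/L.$$

This is at most $\Delta^0$ whenever $C_1Jm^2\le S$. Write $K:=K_\varepsilon$. We choose $m$ and $J$ in two cases.

*Case $C_1(K+2)^2\le S$.* Let $m$ be the even number in $\{K+1,K+2\}$, and let $J:=\lfloor S/(C_1m^2)\rfloor\ge1$. Then

$$Jm\ge\frac S{2C_1m}\ge\frac S{6C_1K}.$$

The integer $m$ is not admissible, although $m^2\le S$. Since $\eta\ge m^2\varepsilon/L$, this implies $\omega(\eta)>2L/m^2$.

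Only $U$ contributes to the variation of the Hessians. Over a distance $r$, each $\nabla^2f_i$ therefore changes by at most

$$\sigma\ell\min\{2,r/\eta\}\le\frac{2L}{m^2}\min\{1,r/\eta\}\le\omega(r).$$

The last step uses that $\omega$ is nonnegative, concave and nondecreasing. So $\omega$ is a modulus with $\kappa=1$.

*Case $C_1(K+2)^2>S$.* Use the quadratic variant, with $m$ the largest even integer not exceeding $\sqrt{S/C_1}$. Since $S\ge4C_1$, we have $m\ge2$. The Hessians are constant, so $\omega$ is a modulus. Also

$$Jm\ge\frac12\sqrt{S/C_1}\ge\frac S{2C_1(K+2)}\ge\frac S{6C_1K}.$$

In either case, take $c:=1/(24C_1)$. By Lemma 4.2, the assumed bound on $T$ implies $(1-q)T\le Jm/2$. By Markov's inequality, fewer than $Jm$ rounds succeed with probability at least $1/2$. On that event, Lemmas B.1 and B.2 give

$$\|\nabla f(\hat x)\|>\sigma\eta/20=2\varepsilon.$$

Hence $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$. ∎
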